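# A MIN–MAX SOLUTION FOR AN ITEM THAT KEEPS FOR SEVERAL PERIODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item is delivered $L$ periods after it is ordered and may then be sold for $m$ periods, oldest units first. Unfilled demand is lost, cost and revenue are linear, and there is no holding cost. Only the mean and standard deviation of each period's demand are known, and the dependence between periods is arbitrary. We find in closed form a policy that maximizes the minimum long-run expected profit, and we construct a stationary demand process against which no policy earns more. This profit depends on $m$ and $L$ only through $(L+m)/(L+1)$, and it is Scarf's when $m=1$. For independent demands we determine exactly when a positive profit can be guaranteed. We also find the sharp leading term of the loss under independence, when $m\ge2$ and the variance is small, and when $m$ is large.

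## I. INTRODUCTION

Scarf [10] considered an item bought at cost $c$ and sold at price $r>c>0$, when only the mean $\mu>0$ and standard deviation $\sigma>0$ of demand are known. Writing $p=r-c$, he showed that the largest expected profit that can be guaranteed is
$$\left(p\mu-\sigma\sqrt{pc}\right)^+ .$$
In his model a unit has a single chance of being sold. Most perishable goods have several, and we ask how far the guarantee can then be improved.

The model is as follows. The system starts empty. At the beginning of period $t$ we order $q_t\ge0$, using past observations and, if we wish, independent randomization. This batch may be sold in periods $t+L,\dots,t+L+m-1$, where $L\ge0$ and $m\ge1$. What is left of it is then discarded. The demand $D_t\ge0$ is filled from the oldest stock first, and any excess is lost. If $s_t$ denotes sales, the profit over $T$ periods is
$$\Pi_T=\sum_{t=1}^T(rs_t-cq_t).$$
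We seek
$$V=\sup_{\text{policies}}\ \inf_{\text{demands}}\ \liminf_{T\to\infty}\frac{E\,\Pi_T}{T},$$
where the infimum is over all processes in which every $D_t$ has mean $\mu$ and standard deviation $\sigma$. We call $p\mu-V$ the *loss*.

Even for independent demands with a known distribution and $L=0$, the optimal order depends on the whole age composition of the stock (Fries [6], Nahmias [8]). Later work has therefore concentrated on bounds for the amount discarded (Chazan and Gal [3], Cooper [4]), approximation algorithms (Chao et al. [2]), and asymptotic optimality (Bu, Gong and Chao [1]). The multistage min–max models of Xin and Goldberg [13, 14] concern durable goods with backlogging. We know of no earlier exact solution of the present problem for $m\ge2$.

We shall show that the min–max policy ignores ages. It raises the stock on hand and on order towards a level $(L+1)u$, but never orders more than $u$ at once. Such *capped base-stock* policies were studied for durable goods by Johansen and Thorstenson [7] and Xin [12]. Sun and Van Mieghem [11] obtained related rules in a robust dual-sourcing model. Here the cap $u$ and the value $V$ are explicit in terms of
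$$\kappa=\frac{L+m}{L+1},\qquad \nu=\sqrt{\mu^2+\sigma^2}.$$
For example, if $m\ge2$, $p\ge(\kappa-2)c$, and $\sigma/\mu$ is below an explicit threshold, then
$$V=p\mu-\frac{p+\kappa c}{2(\kappa-1)}\,(\nu-\mu).$$
Thus one extra period of life turns a loss of order $\sigma$ into a loss of order $\sigma^2/\mu$. The main step is a construction showing that no policy, however elaborate, does better.

The demands in this construction are dependent, and one may object that they make the answer too pessimistic. Section IV measures what is gained by assuming independence.

## II. THE SOLUTION OF THE PROBLEM

Put $n=L+m$. For $u\ge0$ define
$$G_u(\xi)=p\min(\xi,u)-c\,(u/\kappa-\xi)^+=\min\{r\xi-cu/\kappa,\ p\xi,\ pu\}.$$
*Policy $u$* orders
$$q_t=\min\{u,\ (L+1)u-\text{stock on hand and on order}\}.$$
This quantity is never negative. The solution rests on two lemmas.

**Lemma 1.** *For every sequence of demands and every $T$, policy $u$ earns*
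$$\Pi_T\ge\sum_{t=1}^T G_u(D_t)-r(L+1)u .$$

Call a distribution $F$ with finite mean *balanced at $u$* if, for some $0\le\theta\le1/(c+\kappa p)$,
$$F=\kappa p\theta\,F_{\rm low}+\bigl(1-(c+\kappa p)\theta\bigr)F_{\rm mid}+c\theta\,F_{\rm high},\tag{1}$$
where the three components are distributions on $[0,u/\kappa]$, $[u/\kappa,u]$ and $[u,\infty)$ respectively.

**Lemma 2.** *If $F$ is balanced at $u$, there is a stationary demand process with marginal distribution $F$ such that, for every policy and every $T$,*
$$E\,\Pi_T\le T\int G_u\,dF .$$

Grant these for the moment, and write
$$\phi_u(\xi)=p\xi-G_u(\xi)=p(\xi-u)^++c(u/\kappa-\xi)^+ .$$
Suppose that we can find $u$, a polynomial $R$ of degree at most two, and a distribution $F$ with mean $\mu$ and standard deviation $\sigma$, such that
$$R\ge\phi_u\text{ on }[0,\infty),\qquad R=\phi_u\text{ on the support of }F,\qquad F\text{ is balanced at }u.\tag{2}$$
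The expectation of $R(D_t)$ is the same for all admissible demands. By Lemma 1, policy $u$ therefore guarantees $p\mu-\int R\,dF=\int G_u\,dF$ per period in the long run. By Lemma 2 nothing more can be guaranteed. This use of a quadratic is Scarf's.

**Proof of Lemma 1.** Let $w_t$ be the amount discarded at the end of period $t$, let $\ell_t=D_t-s_t$, and let $z_t=s_t+w_t$. Denote the cumulative sums of $q_t$ and $z_t$ by $Q_t$ and $Z_t$, both zero for $t\le0$. A symbol such as $D(j,t]$ or $D[j,t]$ means a sum over the indicated periods.

Since old units are sold first, every policy satisfies $Q_{t-n+1}\le Z_t\le Q_{t-L}$, and
$$\ell_t>0\ \Longrightarrow\ Z_t=Q_{t-L}\ \text{ and }\ w_t=0,\tag{3}$$
$$w_t>0\ \Longrightarrow\ Z_t=Q_{t-n+1}\ \text{ and }\ \ell(t-m,t]=0.\tag{4}$$
Under policy $u$ we also have $Q_t=\min\{Q_{t-1}+u,\ Z_{t-1}+(L+1)u\}$.

We shall use a covering argument. If each period is the right end of an interval on which an inequality between sums holds, then we may remove such intervals one after another, starting from $T$, and add the inequalities.

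*Discards.* Suppose $w_t>0$. Let $j$ be the last period in $(t-n,t]$ with $\ell_j>0$, or $j=t-n$ if there is none. Put $i=t-j$, so that $m\le i\le n$ by (4). In the first case
$$Z_t-Z_j=Q_{t-n+1}-Q_{j-L}\le(i-m+1)u .$$
In the second case $Z_t-Z_j=Q_{t-n+1}-Z_{t-n}\le(L+1)u$, which is the same bound. Now $(i-m+1)/i\le(n-m+1)/n=1/\kappa$, and all demand in $(j,t]$ is filled. Hence
$$w(j,t]\le iu/\kappa-D(j,t]\le\sum_{e\in(j,t]}(u/\kappa-D_e)^+ .$$
When $w_t=0$ we use the interval $\{t\}$. The covering argument gives
$$w[1,T]\le\sum_{t=1}^T(u/\kappa-D_t)^+.\tag{5}$$
For $L=0$ this is a pathwise form of the Chazan–Gal bound; see [3, 4].

*Sales.* Let $t>L$. If $\ell_t=0$ or $q_{t-L}=u$, then $s_t\ge\min(D_t,u)$. Otherwise (3) gives $Z_t=Z_{t-L-1}+(L+1)u$. Let $j$ be the last period in $[t-L,t]$ with $w_j>0$, or $j=t-L-1$ if there is none. Then $j<t$, and
$$Z_j-Z_{t-L-1}\le(j-t+L+1)u .$$
This is trivial in the second case. In the first it follows from $Z_j=Q_{j-n+1}$ and $Z_{t-L-1}\ge Q_{t-L-n}$. Nothing is discarded in $(j,t]$, so $s(j,t]=Z_t-Z_j\ge(t-j)u$. The covering argument gives
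$$s[1,T]\ge\sum_{t=L+1}^T\min(D_t,u).\tag{6}$$

Finally, $\Pi_T=p\,s[1,T]-c\,w[1,T]-c(Q_T-Z_T)$ and $Q_T-Z_T\le(L+1)u$. Together with (5) and (6), this proves the lemma. ∎

**Proof of Lemma 2.** Divide time into blocks whose types are drawn independently according to the following table. To each period we also attach an accounting price $y_t$.

| Type | Length | Probability proportional to | Demand distribution | $y_t$ |
|---|---|---|---|---|
| high | $L+1$ | $c\theta/(L+1)$ | $F_{\rm high}$ | $r$ |
| middle | $1$ | $1-(c+\kappa p)\theta$ | $F_{\rm mid}$ | $c$ |
| low | $L+m$ | $p\theta/(L+1)$ | $F_{\rm low}$ | $0$ |

The type of the current block and the position within it form a finite Markov chain, which we start in its stationary distribution. Given the chain, the demands are independent. Multiplying the probabilities by the lengths gives the weights in (1), so each $D_t$ has distribution $F$.

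Let $\mathcal H_j$ be the history of the chain and the demands through period $j$, together with the policy's randomization. We may allow $q_t$ to depend on all of $\mathcal H_{t-1}$. We may also assume $Eq_t<\infty$ for $t\le T$, since otherwise $E\,\Pi_T=-\infty$. Let $x_{tj}$ be the amount of batch $t$ sold in period $j$. We claim that
$$E\sum_j y_jx_{tj}\le c\,Eq_t.\tag{7}$$

If $\theta=0$ this is clear, because $y_j=c$ always. Otherwise let $\tau$ be the first period, not before $t$, in which a high or low block begins. A high block begun before $t$ ends before the batch arrives. Thus $y_j\le c$ for every sale from the batch before $\tau$.

Let $U_j=q_t-\sum_{i<j}x_{ti}$, which is $\mathcal H_{j-1}$-measurable for $j\ge t$. If the block at $\tau$ is low, it lasts at least through period $t+n-1$, so all remaining sales from the batch have $y_j=0$. If it is high, they have $y_j\le r$. Hence
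$$\sum_jy_jx_{tj}\le c(q_t-U_\tau)+rU_\tau\mathbf 1\{\text{high at }\tau\}.$$
High and low blocks are drawn in the ratio $c:p$, so
$$P(\tau=j,\ \text{high at }j\mid\mathcal H_{j-1})=\frac cr\,P(\tau=j\mid\mathcal H_{j-1}).$$
Multiplying by $rU_j$, taking expectations and summing over $j$ gives $E[rU_\tau\mathbf 1\{\text{high at }\tau\}]=c\,EU_\tau$. This proves (7).

Sum (7) over $t\le T$. Since $0\le y_j\le r$ and $s_j\le D_j$,
$$E\,\Pi_T\le\sum_{j=1}^TE(r-y_j)s_j\le T\,E(r-y_1)D_1 .$$
The difference $G_u(D_1)-(r-y_1)D_1$ equals $-cu/\kappa$, $0$ and $pu$ in low, middle and high blocks respectively. By (1) its mean is zero. ∎

It remains to satisfy (2). Quadratic bounds for functions with three linear pieces were studied by Natarajan and Zhou [9]. We need the optimal $u$ and the balance condition as well, and we verify everything directly. Put
$$\rho=\sqrt{\frac{\kappa p}{c}},\qquad \beta=\frac{\kappa-1}{r}\sqrt{\frac{pc}{\kappa}} .$$

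**Case 1.** $\sigma\ge\rho\mu$.

Take $u=0$ and $R(\xi)=p\xi$. Let $F$ have mass $\mu^2/\nu^2$ at $\nu^2/\mu$ and the rest at $0$. The mass away from zero is at most $1/(1+\rho^2)=c/(c+\kappa p)$. Assigning part of the atom at zero to $F_{\rm high}$ gives (1) with $\theta=1/(c+\kappa p)$. Thus $V=0$.

**Case 2.** $\sigma<\rho\mu$ and $(1-\beta^2)\sigma\ge2\beta\mu$.

Let $F$ have mass $\kappa p/(c+\kappa p)$ at $a=\mu-\sigma/\rho>0$ and the rest at $b=\mu+\sigma\rho$. It has the required moments. Define $u$ by $(p+c/\kappa)u=r(a+b)/2$. Then the two expressions
$$R(\xi)=p(\xi-u)+\frac{r(\xi-b)^2}{2(b-a)}=c(u/\kappa-\xi)+\frac{r(\xi-a)^2}{2(b-a)}$$
agree. The minimum of this quadratic is
$$\frac{pc}{r}\left[\frac{b-a}{2}-\Bigl(1-\frac1\kappa\Bigr)u\right]=\frac{r\sqrt{\kappa pc}}{2(c+\kappa p)}\Bigl[(1-\beta^2)\sigma-2\beta\mu\Bigr]\ge0 ,$$
where we used $(c+\kappa p)^2-(\kappa-1)r(\kappa p-c)=\kappa r^2(1-\beta^2)$.

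So $R$ lies above all three linear pieces of $\phi_u$. The inequalities $R(a)\ge0$ and $R(b)\ge0$ say that $a\le u/\kappa$ and $b\ge u$. Hence $R=\phi_u$ at $a$ and $b$, and $F$ is balanced with $\theta=1/(c+\kappa p)$. We obtain $V=r\kappa pa/(c+\kappa p)$.

**Case 3.** $\sigma<\rho\mu$ and $(1-\beta^2)\sigma<2\beta\mu$.

Here $\kappa>1$. Define
$$(\alpha,B)=\begin{cases}\left(1-\dfrac{2c(\kappa-1)}{p+\kappa c},\ \ 1+\dfrac{2p(\kappa-1)}{p+\kappa c}\right)&\text{if }p\ge(\kappa-2)c,\\[2ex] \left(0,\ \sqrt{1+\rho^2}\right)&\text{if }p<(\kappa-2)c.\end{cases}\tag{8}$$
In both alternatives $0\le\alpha<1<B$ and
$$\kappa p(1-\alpha^2)=c(B^2-1).\tag{9}$$
Take
$$u=\frac{1+B}{2}\,\nu,\qquad R(\xi)=\frac{p(\xi-\nu)^2}{2(B-1)\nu}.$$
This quadratic is nonnegative, vanishes at $\nu$, and is tangent to $p(\xi-u)$ at $B\nu$.

In the first alternative, $p/(B-1)=c/(1-\alpha)$ and $u/\kappa=(1+\alpha)\nu/2$, so $R$ is tangent to $c(u/\kappa-\xi)$ at $\alpha\nu$. In the second, $B<\kappa-1$, and (9) gives $R(0)=cu/\kappa$ and $R'(0)=-c(B+1)/\kappa>-c$. In either alternative $R\ge\phi_u$ on $[0,\infty)$, with equality at $\alpha\nu$, $\nu$ and $B\nu$. Also
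$$\alpha\nu\le u/\kappa\le\nu\le u\le B\nu .$$

Let $F$ have mass $\kappa p\theta$ at $\alpha\nu$, mass $c\theta$ at $B\nu$, and the rest at $\nu$, where
$$\theta=\frac{1-\mu/\nu}{\kappa p(1-\alpha)-c(B-1)}>0 .$$
Its mean is $\mu$ by the choice of $\theta$, and its second moment is $\nu^2$ by (9). We must check that the mass at $\nu$ is nonnegative. In the two alternatives, $(c+\kappa p)\theta$ equals respectively
$$\Bigl(1-\frac\mu\nu\Bigr)\frac{1+\beta^2}{2\beta^2}\qquad\text{and}\qquad\Bigl(1-\frac\mu\nu\Bigr)\frac{B}{B-1}.$$
The first is at most one because $(1-\beta^2)\sigma<2\beta\mu$ implies $\mu/\nu>(1-\beta^2)/(1+\beta^2)$. The second is at most one because $\sigma<\rho\mu$ implies $\mu/\nu>1/B$. Thus (2) holds, and the loss is $\int R\,dF=p(\nu-\mu)/(B-1)$.

We have proved the following.

**THEOREM 1.** *Let $m\ge1$ and $L\ge0$, and allow arbitrary dependence between demands of mean $\mu$ and standard deviation $\sigma$. Policy $u$ attains the min–max value $V$, where $u$ and $V$ are as follows and $B$ is given by (8).*

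| Case | $u$ | $V$ |
|---|---|---|
| $\sigma\ge\rho\mu$ | $0$ | $0$ |
| $\sigma<\rho\mu$, $\ (1-\beta^2)\sigma\ge2\beta\mu$ | $\dfrac{\kappa r}{c+\kappa p}\Bigl[\mu+\dfrac\sigma2\Bigl(\rho-\dfrac1\rho\Bigr)\Bigr]$ | $\dfrac{\kappa r}{c+\kappa p}\Bigl[p\mu-\sigma\sqrt{\dfrac{pc}\kappa}\Bigr]$ |
| $\sigma<\rho\mu$, $\ (1-\beta^2)\sigma<2\beta\mu$ | $\dfrac{1+B}{2}\,\nu$ | $p\mu-\dfrac{p(\nu-\mu)}{B-1}$ |

*Over any horizon $T$, this policy has expected profit at least $TV-r(L+1)u$. There is one admissible stationary process against which every policy has expected profit at most $TV$, for every $T$.*

## III. REMARKS ON THE SOLUTION

When $m=1$ we have $\kappa=1$ and $\beta=0$. Case 3 is then empty, and the other two cases are Scarf's rule. For a longer life the formulas have these consequences.

1. Life and lead time enter the cap and the value only through $\kappa$. An item that keeps five periods and takes three to arrive has the same guarantee as one that keeps two periods and arrives at once.

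2. A positive profit can be guaranteed exactly when $\sigma^2/\mu^2<\kappa p/c$. This is Scarf's threshold multiplied by $\kappa$.

3. For $m\ge2$ and $\sigma/\mu\to0$, Case 3 applies, and the loss is asymptotic to $p\sigma^2/(2(B-1)\mu)$.

4. As $m\to\infty$ with the other parameters fixed, the loss is asymptotic to $(\nu-\mu)\sqrt{pc(L+1)/m}$.

A salvage price $r'<c$, credited for discarded and terminal stock, is handled as in [10] by subtracting $r'$ from both $c$ and $r$.

The two lemmas make no use of the variance, and they settle the problem for other kinds of information as well.

**THEOREM 2.** *Let $\mathcal F$ be a nonempty convex family of distributions on $[0,\infty)$ with bounded means. If it is known only that each $D_t$ has its distribution in $\mathcal F$, the min–max long-run profit is*
$$\max_{u\ge0}\ \inf_{F\in\mathcal F}\int G_u\,dF,$$
*and policy $u$ attains it for a maximizing $u$.*

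**Proof.** Lemma 1 shows that this amount is guaranteed. For the converse, fix $F$ and let $u$ maximize the concave function $\int G_u\,dF$. Since $G_0=0$ and $G_u(\xi)\le r\xi-cu/\kappa$, we may confine $u$ to a compact interval not depending on $F$. The one-sided derivatives give
$$\kappa p\,P(D>u)\le c\,P(D\le u/\kappa),\qquad \kappa p\,P(D\ge u)\ge c\,P(D<u/\kappa),$$
the second being trivial if $u=0$.

If $u/\kappa<u$, we may therefore choose $\theta$ with
$$P(D>u)\le c\theta\le P(D\ge u),\qquad P(D<u/\kappa)\le\kappa p\theta\le P(D\le u/\kappa).$$
If $u/\kappa=u$, the choice $\theta=1/(c+\kappa p)$ satisfies these inequalities. Splitting the atoms at $u/\kappa$ and $u$ gives (1). By Lemma 2 the value is at most $\inf_F\max_u\int G_u\,dF$.

The integral is continuous and concave in $u$ on a compact interval, and affine in $F$ on a convex set. Under these conditions Fan's minimax theorem [5] allows the maximum and infimum to be interchanged. ∎

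Taking $\mathcal F$ to consist of one Poisson distribution extends Scarf's numerical comparison. For $\mu=4$, $\sigma=2$, $c=1$ and $r=2$ we obtain the following figures. Dependence is unrestricted in all columns.

| $\kappa$ | Cap, two moments | Cap, Poisson | Profit, two moments | Profit, Poisson |
|---|---|---|---|---|
| 1 | 4.00 | 4 | 2.00 | 2.44 |
| 1.5 | 5.29 | 5 | 2.84 | 3.10 |
| 2 | 5.96 | 6 | 3.29 | 3.46 |
| 3 | 6.71 | 7 | 3.53 | 3.73 |
| 8 | 8.94 | 9 | 3.76 | 3.96 |

In this example, with immediate delivery, a second period of life is worth about three times as much as exact knowledge of the marginal distribution.

## IV. THE RESULT WITH INDEPENDENT DEMANDS

Let $V_{\rm ind}$ be defined like $V$, with the demands required to be independent. We do not determine it for all parameters. We find when it is positive, and its sharp behavior in two limits. For $m\ge2$ put
$$K_m=\begin{cases}\dfrac{r}{4(m-1)}&\text{if }r\ge2(m-1)c,\\[2ex]\dfrac{\sqrt{c^2(m-2)^2+pc}-c(m-2)}{2}&\text{otherwise.}\end{cases}$$

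**THEOREM 3.** *Fix $c$, $r$ and $L$.*

*(a) $V_{\rm ind}>0$ if and only if $(\sigma^2/\nu^2)^m<p/r$.*

*(b) We have $p\mu-V_{\rm ind}\sim K_m\sigma^2/\mu$, both as $\sigma/\mu\to0$ with $m\ge2$ fixed, and as $m\to\infty$ with $\mu,\sigma$ fixed.*

*Both statements remain true if the demands are also required to be identically distributed.*

The lead time has disappeared from these formulas. When $m\ge2$ and $r\ge2(m-1)c$, independence divides the leading term of the small-variance loss by exactly $L+1+(m-1)c/r$. Since $K_m\sim p/(4m)$, it also improves the rate for a long life from $m^{-1/2}$ to $m^{-1}$, and no further.

**Proof of (a).** Suppose the inequality fails, and draw demands independently from the distribution of Case 1. Each batch meets no demand at all with probability at least $p/r$, independently of its size. Its expected revenue is thus at most its expected cost.

Suppose the inequality holds, and order $\varepsilon<\mu$ once every $m$ periods. By Cantelli's inequality, each batch is sold completely with probability at least
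$$1-\left[\frac{\sigma^2}{\sigma^2+(\mu-\varepsilon)^2}\right]^m .$$
This exceeds $c/r$ for small $\varepsilon>0$. ∎

**Proof of (b).** For the limit $\sigma/\mu\to0$ we scale so that $\mu=1$. For $0<x<1$, let $g(x)$ be the least constant such that $(x-\xi)^+\le g(x)(\xi-1)^2$ for all $\xi\ge0$. Then $g(x)=x$ for $x\le\frac12$, and $g(x)=1/(4(1-x))$ otherwise. There is a unique $x\in(0,1)$ with
$$\frac{p}{4(m-2+x)}=c\,g(x),\tag{10}$$
and solving shows that the common value is $K_m$. Fix this $x$.

*Lower bounds on the loss.* We use a relaxation of the kind employed in [1, 3]. Let the demands be independent and identically distributed, and let $H_t$ be the stock on hand after delivery in period $t$. It is independent of $D_t,D_{t+1},\dots$, and
$$\ell_t=(D_t-H_t)^+,\qquad w[t,t+m-1]\ge(H_t-D[t,t+m-1])^+ .$$
Each discard belongs to at most $m$ such windows. Hence the long-run loss of every policy is at least $\inf_H\psi(H)$, where
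$$\psi(H)=p\,E(D_1-H)^++\frac cm\,E(H-D[1,m])^+ .$$

For small $\sigma$, put $a=(2x-1)^+$ and $b=1+2(m-2+x)$. By (10),
$$c(x-a)=K_m(1-a)^2,\qquad p(b-m+1-x)=K_m(b-1)^2.\tag{11}$$
Give mass $p\theta$ to $a$ and $c\theta$ to $b$, and put the rest at the point $d=1+O(\theta)$ that makes the mean one. The variance is
$$\theta\left[p(1-a)^2+c(b-1)^2\right]+O(\theta^2),$$
and we choose a small $\theta$ to make it $\sigma^2$.

In the first term of $\psi$ retain only the event $D_1=b$. In the second retain only the event that one demand is $a$ and the others are $d$. For every $H$ we obtain
$$\psi(H)\ge pc\theta(1-r\theta)^{m-1}\bigl[b-a-(m-1)d\bigr]=K_m\sigma^2+O(\sigma^4),$$
where the equality follows from (11).

For large $m$, use the two-point distribution with upper point $b=2m\mu$ and the required moments. That point has probability $\pi=\sigma^2/(\sigma^2+(b-\mu)^2)$, and the lower point lies in $[0,\mu)$. Eventually $(c/m)(1-\pi)^m\ge p\pi$. Then, for every $H$,
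$$\psi(H)\ge p\pi\bigl[(b-H)^++(H-m\mu)^+\bigr]\ge p\pi m\mu\sim\frac{p\sigma^2}{4m\mu}.$$

*Upper bounds on the loss.* We now drop the cap and keep the stock on hand and on order at a level $S$. Thus $q_1=S$ and $q_t=z_{t-1}$ thereafter. The loss is the long-run average of $E(p\ell_t+cw_t)$. For $t>n$, (3) and (4) give
$$\ell_t>0\ \Rightarrow\ z[t-L,t]=S,\qquad w_t>0\ \Rightarrow\ z(t-n,t]=S.\tag{12}$$
We also have
$$\min(D_t,z_{t-L-1})\le z_t\le\max(D_t,z_{t-n}).\tag{13}$$
The first inequality holds because a batch of size $z_{t-L-1}$ has just arrived. For the second, note that if $w_t>0$, everything leaving in period $t$ belongs to a batch of size $z_{t-n}$.

**Case A.** $\sigma\to0$, with $\mu=1$.

Take $S=n-1+x$. Fix $\eta>0$ so small that
$$\gamma=\min\{S-(L+1)(1+\eta),\ n(1-\eta)-S\}>0 .$$
Call period $t$ *usual* if $|D_t-1|\le\eta$.

We first show that there is an $N\ge n$, depending only on $n,S,\gamma$, such that the last $n$ of any $N$ consecutive usual periods have $\ell=w=0$. Put $Y_t=Z_t-D[1,t]$, so that $Y_t-Y_{t-1}=w_t-\ell_t$. After the first $n$ periods of a usual run, (12) shows that
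$$Y_t<Y_{t-1}\ \Rightarrow\ Y_t\ge Y_{t-L-1}+\gamma,\qquad Y_t>Y_{t-1}\ \Rightarrow\ Y_t\le Y_{t-n}-\gamma .$$
Suppose $n$ consecutive values in the run, ending with $Y_j$, lie in $[A,A']$. By induction all later values in the run lie in
$$[\min(Y_j,A+\gamma),\ \max(Y_j,A'-\gamma)],$$
whose length is at most $(A'-A-\gamma)^+$. The first $n$ values have range at most $nS$. So $Y$ becomes constant after a bounded number of periods. Since $\ell_t$ and $w_t$ are never both positive, the assertion follows.

Call $t$ *good* if $t>2N$ and at most one of the $2N$ periods ending at $t$ is unusual. Otherwise call it *bad*. For good $t$, one half of these $2N$ periods is entirely usual, and that half ends with $n$ periods in which $\ell=w=0$ and $|z-1|\le\eta$. From then through $t$, either all demands are at least $1-\eta$, or all are at most $1+\eta$.

In the first event, (13) keeps $z\ge1-\eta$, and (12) excludes discards. In the second, (13) keeps $z\le1+\eta$, and (12) excludes lost sales. Thus $w(t-n,t]=0$ or $\ell(t-n,t]=0$.

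For good $t$ with $\ell_t>0$, it follows from (12) that
$$\ell[t-L,t]=D[t-L,t]-S\le\sum_{j\in[t-L,t]}\bigl(D_j-(m-1+x-L\eta)\bigr)^+ .$$
For good $t$ with $w_t>0$, similarly,
$$w(t-n,t]=S-D(t-n,t]\le\sum_{j\in(t-n,t]}(x+n\eta-D_j)^+ .$$
For bad $t$ we use $\ell_t\le D_t$ and $w_t\le S$. Both $P(j\text{ unusual})$ and $E[D_j;\,j\text{ unusual}]$ are $O(\sigma^2)$. By independence, $E[D_t+S;\,t\text{ bad}]=O(\sigma^4)$ for $t>2N$, uniformly over the demand distributions.

The covering argument now bounds the loss by $O(\sigma^4)$ plus the long-run average of
$$E\Bigl[p\bigl(D_t-(m-1+x-L\eta)\bigr)^++c\,(x+n\eta-D_t)^+\Bigr].$$
The two terms are supported on opposite sides of $1$. Their sum is therefore at most $(D_t-1)^2$ times
$$\max\left\{\frac{p}{4(m-2+x-L\eta)},\ c\,g(x+n\eta)\right\}.$$
Divide by $\sigma^2$, let $\sigma\to0$, and then let $\eta\to0$. By (10) the limiting bound is $K_m$.

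**Case B.** $m\to\infty$.

Fix $0<\delta<1/(L+1)$, and put $S=(1-\delta)m\mu$ and $h=\delta m\mu$. By (4) and (12), $w_t>0$ implies $D(t-m,t]\le S$. The exponential Markov inequality, with $e^{-v}\le1-v+v^2/2$ for $v\ge0$, gives
$$Ew_t\le S\exp\bigl(-\delta^2m\mu^2/(2\nu^2)\bigr)=o(1/m).$$

If $\ell_t>0$, then (12) gives $\ell[t-L,t]=w[t-L,t]+D[t-L,t]-S$. Distinguishing whether or not two demands in this window exceed $h$, we find
$$D[t-L,t]-S\le\sum_j(D_j-S+Lh)^++\sum_{i\ne j}D_j\mathbf 1\{D_i>h,\ D_j>h\},$$
with both indices ranging over the window. By independence, each term of the double sum has expectation at most $\nu^4/h^3=O(m^{-3})$. Also $E(D_j-H)^+\le\sigma^2/(4(H-\mu))$ for $H>\mu$. The covering argument bounds the loss by
$$\frac{p\sigma^2}{4\bigl[(1-(L+1)\delta)m-1\bigr]\mu}+o(1/m).$$
Multiply by $m$, let $m\to\infty$, and then let $\delta\to0$. The result matches the lower bound.

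All our examples had identically distributed demands, while all our guarantees used only independence and the two moments. This proves the last sentence of the theorem. ∎
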